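# Global convergence and divergence of Han's nonlinear extended observer

Claude

*Autonomous unpublished manuscript*

*Abstract:* Han's extended state observer is analysed for uncertain systems of order $n$, with exponents $1=\alpha_1\ge\cdots\ge\alpha_{n+1}>0$, positive gains and no measurement noise. For $n=2$, it converges globally if and only if its linear part satisfies the Routh–Hurwitz inequality. For $n=3$, globally convergent gains exist if and only if $\alpha_2+\alpha_3\ge1+\alpha_4$. For every $n\ge3$ and every choice of gains, the customary exponents $1,\frac12,\frac14,\dots$ give unbounded errors from an open set of initial errors. For $n=2$, with these exponents and convergent gains, the worst ultimate output estimation error grows as the eighth power of a large disturbance-rate bound, although a constant rate gives only the fourth power. The consequences for output tracking are derived when the total disturbance has a bounded derivative.

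*Keywords:* nonlinear uncertain system, nonlinear extended observer, global convergence, divergence, tracking error

## 1. Introduction

Han's extended state observer [1-3] estimates the states and the total disturbance of an uncertain system, and it is the core of active disturbance rejection control. Its correction terms are fractional powers of the output error, customarily with the exponents $1,\frac12,\frac14,\dots$. Wang, Chen and Yuan [4] noted that its stability had not been established, and they based their tracking controller on a linear observer instead. The two-state nonlinear observer was treated in [5]. In [6], convergence was proved at any order, assuming that a suitable Lyapunov function exists. In [7], it was proved for Han's functions with suitable exponents in arithmetic progression, and related homogeneous designs appear in [8,9]. However, the customary exponents are not in arithmetic progression, so homogeneity does not apply to them. Other work uses the circle criterion [10], frozen coefficients [11] or describing functions [12]. The first gives sufficient conditions, and the other two are approximations. In particular, [12] predicts self-oscillations at high order.

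This paper decides global convergence for the customary exponents at every order and for all positive gains. It holds exactly when $n=1$, or when $n=2$ and the Routh–Hurwitz inequality is satisfied (Theorems 1 and 3). For general nonincreasing positive exponents with $\alpha_1=1$, we find the exact gain region for $n=2$ (Theorem 1) and the exact exponent region for $n=3$ (Theorem 4). For $n=2$ and $2\alpha_2\le1+\alpha_3$, we also find the order of the worst disturbance response (Theorem 2).

Several classical ideas are used. The storage function in Lemma 1 is a time-domain form of a Zames–Falb multiplier [13]. The integral Lyapunov and Chetaev functions follow the tradition surveyed in [14]. The sign argument in Theorem 3 comes from the oscillation theory of Emden–Fowler equations [15]. Lemma 2 is a homogeneous approximation at infinity, as in [8], and Lemma 3 is an energy-averaging argument.

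## 2. Problem analysis

Consider
$$x^{(n)}=f(x,\dots,x^{(n-1)},t)+bu,\qquad b\ne0,$$
with reference $x_d$. Put $e_i=x^{(i-1)}-x_d^{(i-1)}$ for $i\le n$, and $e_{n+1}=f-x_d^{(n)}$. Only $e_1$ is measured. As in [4], we assume that $|\dot e_{n+1}|\le M$ along the trajectory.

Let $\mathrm{fal}(s,\alpha,\theta)=s\max(\theta,|s|)^{\alpha-1}$, where $\theta>0$, and let $\delta_i=\hat e_i-e_i$. Han's observer is
$$\dot{\hat e}_i=\hat e_{i+1}-\beta_i\,\mathrm{fal}(\delta_1,\alpha_i,\theta),\qquad 1\le i\le n+1,\tag{1}$$
where $\hat e_{n+2}=0$ and $bu$ is added to the $n$th equation. Throughout,
$$\beta_i>0,\qquad 1=\alpha_1\ge\alpha_2\ge\cdots\ge\alpha_{n+1}>0.$$

Write $\langle s\rangle=\max(1,|s|)$, and define
$$\varepsilon=1/\beta_1,\quad h_i=\beta_i\varepsilon^i\theta^{\alpha_i-1},\quad g_i(s)=h_is\langle s\rangle^{\alpha_i-1},\quad z_i(t)=\varepsilon^{i-1}\delta_i(\varepsilon t)/\theta .$$
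With $y=z_1$, the estimation error obeys
$$\dot y=z_2-y,\qquad \dot z_i=z_{i+1}-g_i(y)\quad(2\le i\le n+1),\qquad z_{n+2}=w,\tag{2}$$
where $|w|\le\bar w:=\varepsilon^{n+1}M/\theta$. This system is globally Lipschitz. The observer is called *globally convergent* if the origin of (2) with $w=0$ is globally asymptotically stable. For $n=1$ this always holds, because then $\ddot y+\dot y+g_2(y)=0$.

We write $v=\dot y$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means comparability up to such constants. Derivatives are taken almost everywhere. Two elementary facts will be needed.

**(F1)** If $y$ and $w$ are bounded, so is $z$. If $y\to0$ and $w=0$, then $z\to0$. To see this, add and subtract a stabilizing linear output injection in (2).

**(F2)** If the observer is globally convergent, then $\limsup\|z\|\le C\bar w$ for all initial states in a given compact set and all sufficiently small $\bar w$. Indeed, (2) is linear and Hurwitz for $|y|<1$, so a small Lyapunov ellipsoid is invariant for small $\bar w$. The undisturbed flow carries the compact set into its interior in a fixed time. By Gronwall's inequality, so does the disturbed flow.

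## 3. Design of extended observer

### A. Two lemmas

**Lemma 1:** Let $\psi$ be odd and Lipschitz, with $\psi'(s)\asymp\langle s\rangle^{\alpha-1}$ and $0<\alpha\le1$. Suppose that
$$\dot y=v,\qquad \dot v=-F-\chi,\qquad \dot F=-F+\psi'(y)v-\varphi .\tag{3}$$
Define $p$ by $\psi(p)=\psi(y)-F$, and put
$$S=\int_p^y(\psi(s)-\psi(p))\,ds,\qquad D=F(y-p),\qquad E=\tfrac12v^2+S-\eta Fv .$$
Then
$$|y-p|\asymp|F|\max(\langle y\rangle,\langle p\rangle)^{1-\alpha},\qquad cF^2\le S\le D,\tag{4}$$
$$\dot S=Fv-D-\varphi(y-p).\tag{5}$$
For all small $\eta>0$, we have $E\asymp v^2+S$ and
$$\dot E\le-\chi v-\tfrac12D-\tfrac\eta2\psi'(y)v^2+\eta F\chi+|\varphi|\,(|y-p|+|v|).\tag{6}$$

*Proof:* Let $m=\max(|y|,|p|)$. The mean of $\langle s\rangle^{\alpha-1}$ between $p$ and $y$ is at least $\langle m\rangle^{\alpha-1}$. It is also at most $C\langle m\rangle^{\alpha-1}$: either $|s|\ge m/2$ on the whole interval, or the interval has length at least $m/2$ and lies in $[-m,m]$. This gives the first part of (4). The second part holds because $\psi$ is Lipschitz and increasing.

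With $q=\psi(p)$, we have $\dot q=F+\varphi$ and $S=\int_0^y\psi+\int_0^q\psi^{-1}-qy$. Differentiation gives (5). Finally,
$$\tfrac{d}{dt}(Fv)=\psi'v^2-Fv-F^2-F\chi-\varphi v,$$
and (4) gives $Fv+F^2\le\frac12\psi'v^2+CD$. Hence (6) holds. ■

The second lemma describes large solutions. For $d>0$, put
$$r_i=1-(i-2)d,\qquad \rho(z)=\max_{2\le i\le n+1}|z_i|^{1/r_i}.$$
A state is called *regular* if $|y|<2\rho(z)$.

**Lemma 2:** Assume $\alpha_i\le r_{i+1}$ for $2\le i\le n+1$. Take a sequence of solutions of (2) with regular initial states, with $A=\rho(z(0))\to\infty$ and with $\sup|w|=o(A^{r_{n+2}})$. Along a subsequence, the functions $z_i(A^ds)/A^{r_i}$, $i\ge2$, converge locally uniformly on $[0,\infty)$ to a solution of
$$\xi_i'=\xi_{i+1}-G_i(\xi_2)\quad(2\le i\le n+1),\qquad \xi_{n+2}=0,\qquad\rho(\xi(0))=1.\tag{7}$$
Here $G_i(s)=h_i|s|^{\alpha_i}\operatorname{sign}s$ if $\alpha_i=r_{i+1}$, and $G_i=0$ otherwise. Moreover, $y(A^ds)/A$ is locally uniformly bounded and tends to $\xi_2(s)$ for $s>0$. In particular, if $s>0$ and $\xi(s)\ne0$, the state at time $A^ds$ is eventually regular.

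*Proof:* We have $|y(t)|\le\max(2A,\sup_{[0,t]}|z_2|)$ and $|g_i(s)|\le h_i|s|^{\alpha_i}$. Gronwall's inequality therefore bounds the scaled $z_i$, $i\ge2$, and their derivatives on compact intervals. The Arzelà–Ascoli theorem gives a convergent subsequence. The function $Y=y/A$ satisfies $A^{-d}Y'=z_2/A-Y$, so $Y\to\xi_2$ for $s>0$. Dominated convergence in the integral equations gives (7). ■

Uniqueness for (7) will not be used. Its solutions form a compact set under locally uniform convergence. Thus, arguing by contradiction, a strict inequality between continuous quantities that holds for all of them passes to the scaled solutions of (2), uniformly for large $A$.

### B. Second-order systems

**Theorem 1:** For $n=2$, the observer (1) is globally convergent if and only if $h_2>h_3$, that is,
$$\beta_1\beta_2\,\theta^{\alpha_2-\alpha_3}>\beta_3.$$

*Proof:* Near the origin, (2) is linear with characteristic polynomial $s^3+s^2+h_2s+h_3$. So the condition is necessary.

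Suppose $h_2>h_3$, and put $\psi=g_2-g_3$. Since $\alpha_3\le\alpha_2$, we have $\psi'(s)\asymp\langle s\rangle^{\alpha_2-1}$. With $F=\psi(y)-z_3+v$, system (2) becomes (3) with $\chi=g_3(y)$ and $\varphi=w$. The function
$$V=\tfrac12v^2+S+\int_0^yg_3$$
is $C^1$ in $z$, positive definite and proper. For $w=0$, (5) gives $\dot V=-D\le0$.

On a trajectory with $D\equiv0$ we have $F\equiv0$. By (3), $\psi(y)$ is then constant, so $v=0$ and $g_3(y)=0$. This trajectory is the origin, and LaSalle's principle applies. ■

Let $\mathcal E(\bar w)$ be the supremum of $\limsup_{t\to\infty}|y(t)|$ over all initial states and all inputs with $|w|\le\bar w$.

**Theorem 2:** Let $n=2$, $h_2>h_3$ and $2\alpha_2\le1+\alpha_3$. Put $\nu=\alpha_2-(1-\alpha_3)/2$.

1) If $\nu>0$, then $\mathcal E(\bar w)\asymp\bar w+\bar w^{1/\nu}$, with constants depending on the $h_i$ and the exponents.

2) If $\nu=0$, then $\mathcal E(\bar w)=\infty$ for large $\bar w$. If $\nu<0$, then $\mathcal E(\bar w)=\infty$ for every $\bar w>0$.

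*Proof: Upper bound.* Let $\nu>0$, $\bar w\ge1$ and $A=\bar w^{1/\nu}$. In the coordinates of Theorem 1, put
$$U=E+\int_0^yg_3+\tfrac\eta4\psi(y)v .$$
The assumptions on the exponents give
$$|g_3|\le C|\psi|,\qquad \psi^2\le C\psi g_3\langle y\rangle^{1-\alpha_2},\qquad \psi^2\le C\int_0^yg_3 .$$
Hence $U\asymp V$ for small $\eta$, and $|F|(|g_3|+|\psi|)\le\frac18\psi g_3+CD$ by (4). Also, $\frac d{dt}(\psi v)=\psi'v^2-\psi F-\psi g_3$. For a fixed small $\eta$, (6) now gives
$$\dot U\le-c\,(D+\psi'v^2+\psi g_3)+\bar w\,(|y-p|+|v|).$$

If $|F|\ge2\bar w/c$, then $\bar w|y-p|\le cD/2$. Otherwise $\langle p\rangle\le C(|y|+A)$, because $\nu\le\alpha_2$, and so $|y-p|\le C\bar w(|y|+A)^{1-\alpha_2}$. Applying Young's inequality to $\bar w|v|$, we obtain
$$\dot U\le-c\,(D+\psi'v^2+\psi g_3)+C\bar w^2(|y|+A)^{1-\alpha_2}.$$
Note that $\alpha_2+\alpha_3=2\nu+1-\alpha_2$. Therefore $\dot U\le-1$ unless $|y|\le CA$ and $D+\psi'v^2\le CA^{\alpha_2+\alpha_3}$. In that exceptional region, $U\le CA^{1+\alpha_3}$. It follows that $\limsup U\le CA^{1+\alpha_3}$, and so $\limsup|y|\le CA$.

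For $\bar w\le1$, all solutions thus enter one compact set, and (F2) completes the upper bound.

*Lower bound.* The constant input $w=\bar w$ has an equilibrium with $y=g_3^{-1}(\bar w)$. This proves the lower bound in 1) for $\bar w$ in any bounded range. It also settles the case $2\alpha_2=1+\alpha_3$, where $\nu=\alpha_3$.

Now let $2\alpha_2<1+\alpha_3$, so that $\nu<\alpha_3$, and take $d=(1-\alpha_3)/2$. System (7) is the conservative oscillator $\xi_2''=-G_3(\xi_2)$. Put
$$R=\tfrac12z_3^2+g_3(y)v+\int_0^yg_3,\qquad\text{so that}\qquad \dot R=z_3w+g_3'v^2-g_2g_3 .$$
At regular states, $R\le C\rho^{1+\alpha_3}$.

Start at a regular state with $A=\rho$ large. On $[0,A^d]$, apply either $w=0$ or the pumping input
$$w=KA^\nu\operatorname{sat}(z_3/A^{r_3}),$$
where sat is the unit saturation and $K$ is fixed. Lemma 2 applies to both inputs. It shows that the final state is regular, that its value of $R$ is at least $c_1A^{1+\alpha_3}$, and that $\max|y|\ge cA$ on the interval. Since $\nu+r_3=\alpha_2+\alpha_3$, pumping increases $R$ by at least $(cK-C)A^{\alpha_2+\alpha_3+d}$. These constants come from (7), so they do not depend on $K$. Fix $K$ so that the increase is at least $1$ for large $A$.

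If $\nu>0$ and $\bar w$ is large, put $A_1=(\bar w/K)^{1/\nu}$ and start with $R\ge c_1A_1^{1+\alpha_3}$. Repeat the step above, pumping when $\rho\le A_1$ and using $w=0$ otherwise. Then $|w|\le\bar w$, and $R\ge c_1A_1^{1+\alpha_3}$ after every step. Hence $\rho\ge cA_1$ after every step, and $\limsup|y|\ge cA_1$.

If $\nu\le0$, start with $R$ large and pump at every step. This is admissible for $\bar w\ge K$ when $\nu=0$, and for any $\bar w>0$ when $\nu<0$. Then $R$ is unbounded, and so is $y$ by (F1). ■

### C. Divergence at every higher order

**Theorem 3:** Let $n\ge3$, and suppose that
$$\alpha_i<1-\frac{i-1}{n}\,(1-\alpha_{n+1}),\qquad 2\le i\le n.\tag{8}$$
Then the following hold for every choice of positive gains.

1) For each $\bar w\ge0$, there is a nonempty open set of initial states from which $y$ is unbounded for every input with $|w|\le\bar w$.

2) There is $y_*$ such that, for each $|y_0|>y_*$, the output $y$ is unbounded whenever $z(0)$ is close enough to $(y_0,0,\dots,0)$ and $\bar w$ is small enough.

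Condition (8) holds for every convex sequence of exponents that is not an arithmetic progression. In particular, it holds for $\alpha_i=2^{1-i}$.

*Proof:* Take $d=(1-\alpha_{n+1})/n>0$. By (8), system (7) reduces to $P^{(n)}=-G_{n+1}(P)$, where $P=\xi_2$.

*Step 1: the limit equation.* Let $P,\dots,P^{(n-1)}$ be nonnegative at $0$ and not all zero. Then $P>0$ for small $s>0$.

Suppose that $P>0$ for all $s>0$. The decreasing function $P^{(n-1)}$ must then stay nonnegative, since otherwise $P\to-\infty$. So $P$ is nondecreasing, and eventually $P^{(n)}\le-c$, which is a contradiction. Hence $P$ has a first positive zero $T$.

By Taylor's formula,
$$P(s)=\sum_{j<n}c_js^j-\int_0^s(s-\tau)^{n-1}k(\tau)\,d\tau,$$
with $c_j\ge0$ and $k>0$ on $(0,T)$. Let $(j)_l=j(j-1)\cdots(j-l+1)$. Using $T>T-\tau$ and $P(T)=0$, we get
$$T^lP^{(l)}(T)<\sum_{j<n}\big[(j)_l-(n-1)_l\big]c_jT^j\le0,\qquad1\le l\le n-1 .$$
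The case $l=1$ also gives $|P'(T)|>(n-2)P'(0)$.

By symmetry, the argument repeats. It gives zeros $T_1<T_2<\cdots$ at which $P',\dots,P^{(n-1)}$ are nonzero and have a common sign. The numbers $m_j=|P'(T_j)|$ satisfy $m_{j+1}>(n-2)m_j$. For $n\ge4$, the states $\xi(T_j)$ are therefore unbounded.

For $n=3$, the identity $(P'^2-2PP'')'=2PG_4(P)$ gives
$$m_{j+1}^2-m_j^2=2\int_{T_j}^{T_{j+1}}PG_4(P)\,ds .$$
If the states $\xi(T_j)$ were bounded, $P''$ would be uniformly bounded on the intervals $[T_j,T_j+1]$. Then $|P(T_j+s)|\ge m_1s/2$ on an interval of fixed length, so $m_j\to\infty$, a contradiction.

Thus, for every $n\ge3$, there is a time just after some $T_j$ at which $\rho(\xi)>2$ and all components of $\xi$ are nonzero with a common sign.

*Step 2: iteration.* Let $\Omega$ be the open set of regular states with $\rho>A_0$ whose components $z_2,\dots,z_{n+1}$ are nonzero and have a common sign. If $A_0$ is large enough for the given $\bar w$, every solution from $\Omega$ returns to $\Omega$ with $\rho$ at least doubled. Otherwise, Lemma 2 applied to counterexamples with $A_0\to\infty$ would contradict Step 1. Iteration and (F1) prove 1).

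*Step 3: entry into $\Omega$.* Take the set $\Omega$ for $\bar w=1$. Let $w=0$ and $z(0)=(y_0,0,\dots,0)$, where $y_0>0$ by symmetry. While $y>0$, the components $z_{n+1},\dots,z_2$ are negative and decreasing for $t>0$. So $y$ reaches zero at some first time $t_0$.

If $|z_2(t_0)|\le A_0$, then $y(t)\ge y_0e^{-t}-A_0$ on $[0,t_0]$. For large $y_0$, this gives $t_0>1$ and $|z_2(1)|\ge g_2(y_0e^{-1}-A_0)>A_0$, a contradiction. Hence $z(t_0)\in\Omega$. Continuous dependence on the initial state and the input proves 2). ■

### D. Third-order systems

In this subsection, $n=3$ and $w=0$. For an amplitude $A>0$, put
$$\gamma_i=g_i(A),\quad \mu=\frac{\gamma_2}{A},\quad \omega=\sqrt{\frac{\gamma_4}{\gamma_2}},\quad Z=\gamma_2\omega,\quad \kappa_1=\frac{\omega}{\mu},\quad\kappa_2=\frac{\gamma_3}{Z}.$$
On $[-A,A]$ we have $g_i'\ge\alpha_i\gamma_i/A$. Also,
$$\begin{aligned}k_1&:=\frac{\kappa_1}{\kappa_2}=\frac{A\gamma_4}{\gamma_2\gamma_3}=\frac{h_4}{h_2h_3}\langle A\rangle^{1+\alpha_4-\alpha_2-\alpha_3},\\ k_2&:=\frac1{\kappa_2^2}=\frac{\gamma_2\gamma_4}{\gamma_3^2}=\frac{h_2h_4}{h_3^2}\langle A\rangle^{\alpha_2+\alpha_4-2\alpha_3}.\end{aligned}\tag{9}$$

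When $\kappa_1$ and $\kappa_2$ are small, $(z_3,z_4)$ is a slow oscillator. The next lemma shows that the lag $\kappa_1$ feeds it and the term $\kappa_2$ damps it.

Equations (3) hold with $\psi=g_2$, $\chi=0$, $F=-\dot v$ and $\varphi=z_4-g_3(y)$. Take $p$ and $E$ from Lemma 1, with $\eta$ fixed. Define
$$\mathcal B(A)=\{|y|\le A,\ |p|\le A,\ |z_4|\le Z\},$$
$$H=\tfrac12z_4^2+\int_0^{z_3}g_4\circ g_2^{-1},\qquad H_A=Z^2/256 .$$

**Lemma 3:** There are $K,\kappa_0,c,C>0$, depending only on $h_2$ and the exponents, with the following properties. Let $\kappa_1,\kappa_2\le\kappa_0$, and call a state *prepared* if $E\le K(A\omega)^2$.

1) A prepared solution remains prepared while it stays in $\mathcal B(A)$. A solution that stays in $\mathcal B(A)$ forever becomes prepared.

2) A prepared state with $H\le2H_A$ lies in $\mathcal B(A/4)$.

3) Let a solution be prepared and in $\mathcal B(A)$ on an interval of length at most $1/\omega$. Then $H$ varies there by at most $H_A/2$. If the length is $1/\omega$ and initially $H\ge H_A$, the increment of $H$ is
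$$Z^2(\kappa_1I_1-\kappa_2I_2),\qquad |I_1|\le C,\qquad c\le I_2\le C.\tag{10}$$
If in addition $A\ge1/\kappa_0$, then $I_1\ge c$.

*Proof:* 1) In $\mathcal B(A)$ we have $|\varphi|\le2Z$ and $D\ge c\mu(y-p)^2$. Since $S\le D$ and $\mu\le h_2$, (6) and Young's inequality give $\dot E\le-c\mu E+CZ^2/\mu$. Because $Z/\mu=A\omega$, the claim follows for a large $K$.

2) At a prepared state, $|v|+|\dot v|\le CA\omega=C\kappa_1\gamma_2$. Moreover,
$$g_2(y)=z_3-v-\dot v,\qquad g_2(p)=z_3-v .$$
Put $X=z_3/\gamma_2$, $W=z_4/Z$ and $\Gamma(X)=g_4(g_2^{-1}(\gamma_2X))/\gamma_4$. Then $H/Z^2=\frac12W^2+\int_0^X\Gamma$. The function $\Gamma$ is odd, increasing and concave on $[0,\infty)$. On $[0,1]$ it satisfies $X\le\Gamma(X)\le X^\lambda$, where $\lambda=\alpha_4/\alpha_2$.

So $H\le2H_A$ implies $|X|,|W|\le\frac18$. Since $g_i(A/4)\ge\gamma_i/4$, the claim follows for small $\kappa_0$.

3) Use the time $s=\omega t$, and put $J=(z_2/A)'$. Then $|J|\le C$, $g_2(y)/\gamma_2=X-\kappa_1J$ and $|X|\le2$. The equations are
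$$X'=W-\kappa_2\,g_3(y)/\gamma_3,\qquad W'=-\Gamma(X-\kappa_1J),$$
and hence
$$H'/Z^2=W\big[\Gamma(X)-\Gamma(X-\kappa_1J)\big]-\kappa_2\,\Gamma(X)g_3(y)/\gamma_3 .$$
The right side is $O(\kappa_1^\lambda+\kappa_2)$, which bounds the variation of $H$.

Let $Q$ be the difference quotient of $\Gamma$ between $X$ and $X-\kappa_1J$, or a one-sided derivative when $J=0$. The increment then has the form (10), with
$$I_1=\int_0^1WQJ\,ds,\qquad I_2=\int_0^1\Gamma(X)\,\frac{g_3(y)}{\gamma_3}\,ds .$$
Oddness and concavity give $0\le Q\le2\Gamma(X)/X\le C|X|^{\lambda-1}$.

Since $H\ge H_A/2$, there is $c_0>0$ such that $|X|\le c_0$ implies $|X'|\ge c_0$. As $|X'|\le2$, the number of passages through $(-c_0,c_0)$ is bounded. Therefore
$$\int_{\{|X|\le\tau\}}|X|^{\lambda-1}ds\le C\tau^\lambda,\qquad0<\tau\le c_0.\tag{11}$$
This gives $|I_1|\le C$, and $I_2\le C$ is clear.

By (11), for a fixed small $\tau$ we have $|X|\ge\tau$ on at least half of the interval. There the integrand of $I_2$ is at least $\tau^2/2$. The integrand can be negative only where $|X|\le C\kappa_1$, and there it is $O(\kappa_1^\lambda)$. Thus $I_2\ge c$.

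For the last assertion, take any sequence with $\kappa_1,\kappa_2\to0$ and $A\to\infty$. Along a subsequence, $(X,W)$ converges uniformly to a nonzero solution of
$$X_*'=W_*,\qquad W_*'=-|X_*|^\lambda\operatorname{sign}X_* .$$
The zeros of $X_*$ are simple. By (11), $WQ\to\lambda W_*|X_*|^{\lambda-1}$ in $L^1$.

Since $|v|/A\le C\omega\to0$, the function $z_2/A=(y+v)/A$ converges uniformly to $|X_*|^{1/\alpha_2}\operatorname{sign}X_*$. Its derivative $J$ is bounded, so $J$ converges weak-star in $L^\infty$ to the derivative of this limit. Consequently,
$$I_1\to\frac{\lambda}{\alpha_2}\int_0^1|X_*|^{\lambda+1/\alpha_2-2}\,W_*^2\,ds>0 .$$
A uniform lower bound follows by contradiction. ■

**Theorem 4:** For $n=3$, positive gains that make the observer (1) globally convergent exist if and only if
$$\alpha_2+\alpha_3\ge1+\alpha_4.\tag{12}$$
If (12) fails, then (2) with $w=0$ has an unbounded solution for every choice of positive gains.

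*Proof: Sufficiency.* Assume (12). The gains chosen below satisfy $h_2h_3>h_3^2+h_4$, so the origin is locally asymptotically stable. It is then enough to find sets $\mathcal K(A)\subset\{|y|\le A\}$, $A>0$, such that:

- (a) each solution stays in some $\mathcal K(A)$;
- (b) a solution that eventually stays in $\mathcal K(A)$ eventually stays in $\mathcal K(A/2)$.

These properties give $y\to0$, and then $z\to0$ by (F1).

*Case 1: $\alpha_2+\alpha_4\ge2\alpha_3$.* Choose $h_2=1$, $h_3=h_4^{3/4}$ and $\mathcal K=\mathcal B$. By (9), both $\kappa_2$ and $\kappa_1/\kappa_2$ are at most $h_4^{1/4}$ for all $A>0$. For small $h_4$, Lemma 3 applies at every amplitude, and the increment (10) is at most $-c\kappa_2Z^2$.

Divide time into intervals of length $1/\omega$, and consider a prepared solution in $\mathcal B(A)$. If $H\le\frac32H_A$ at one division point, the same holds at the next, and $H\le2H_A$ in between.

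For a given solution and large $A$, the initial state is prepared and has $H\le H_A$. By Lemma 3, the solution then stays in $\mathcal B(A/4)$, which proves (a). A solution that eventually stays in $\mathcal B(A)$ becomes prepared. After that, $H$ drops by a fixed amount per interval until it is below $H_A$. This proves (b).

*Case 2: $\alpha_2+\alpha_4<2\alpha_3$.* Choose $h_2=\frac14$ and $h_3=\frac1{32}$. By (9), $k_1,k_2\le Ch_4$ for all $A>0$. Put
$$\bar y=g_3^{-1}(z_4),\qquad\tilde y=y-\bar y,\qquad\chi=g_3(y)-z_4,\qquad\zeta=v+\dot v,$$
so that $\dot\zeta=-\chi-g_2'v$. Define
$$B_1=\int_{\bar y}^y(g_3(s)-z_4)\,ds,\qquad B_2=\int_{\bar y}^y(s-\bar y)g_2'(s)\,ds,$$
$$V_1=\tfrac12\zeta^2+\tfrac12\dot v^2+B_1+2\chi v,\qquad V_2=\tilde y\zeta+B_2 .$$
Since $B_1\ge16\chi^2$, we have $V_1\asymp v^2+\dot v^2+B_1$. Using $8g_3'\le g_2'\le\frac14$, we find
$$\begin{aligned}\dot V_1&=-(g_2'-2g_3')v^2-2g_2'v\dot v-\dot v^2+g_4(y)(\tilde y+2v)\\&\le-\tfrac14g_2'v^2-\tfrac12\dot v^2+g_4(y)(\tilde y+2v),\\ \dot V_2&=v\zeta-\tilde y\chi-\dot{\bar y}\,\big(\zeta+g_2(y)-g_2(\bar y)\big).\end{aligned}$$

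Let $\mathcal K(A)=\{|y|\le A,\ |\bar y|\le A\}$. With a fixed small $\eta>0$, put
$$L=V_1+\eta\mu V_2,\qquad N=A\gamma_3+\gamma_2^2,\qquad \Theta^2=\frac{v^2+\dot v^2}{N}+\frac{\tilde y^2}{A^2}.$$
In $\mathcal K(A)$ we have
$$c\gamma_3\tilde y^2/A\le B_1\le2\gamma_3|\tilde y|,\qquad c\mu\tilde y^2\le B_2\le2\gamma_2|\tilde y| .$$
Hence $c\Theta^2\le L/N\le C(\Theta+\Theta^2)$.

In the same set, $\tilde y\chi\ge c\gamma_3\tilde y^2/A$ and $|\dot{\bar y}|\le CA\gamma_4/\gamma_3$. Young's inequality gives
$$\dot L\le-c\mu\Big(v^2+\dot v^2+\frac{\gamma_3\tilde y^2}{A}\Big)+C\Big(A\gamma_4+\frac{\gamma_4^2}{\mu}+\mu\gamma_2|\dot{\bar y}|+\mu\dot{\bar y}^2\Big).$$
Divided by $\gamma_2\gamma_3$, the last four terms are at most constant multiples of $k_1$, $k_1\gamma_4/\gamma_2$, $k_2$ and $k_1k_2$. Therefore
$$\dot L\le\gamma_2\gamma_3\,(Ch_4-c\Theta^2),$$
with constants independent of $A$ and of $h_4\le1$.

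Choose $c_1$ so that $L\le c_1N$ implies $|\tilde y|\le A/8$. For small $h_4$, we have $\dot L\le-c\gamma_2\gamma_3$ whenever $L\ge c_1N$. So, within $\mathcal K(A)$, the inequality $L\le c_1N$ is reached in finite time and persists. While it holds, $|z_4|$ decreases at rate at least $g_4(A/8)$ whenever $|\bar y|\ge A/4$. This proves (b).

For a given solution and large $A$, we have $L\le c_1N$ and $|\bar y|\le A/4$ initially. Both inequalities persist, which proves (a).

*Necessity.* Let $\alpha_2+\alpha_3<1+\alpha_4$, and fix any positive gains.

*Case 3: $3\alpha_2>2+\alpha_4$.* As $A\to\infty$, we have $\kappa_1\asymp A^{(2+\alpha_4-3\alpha_2)/2}\to0$ and $\kappa_2/\kappa_1\to0$. Start at $(0,0,0,z_4)$ with $z_4$ large, and define $A$ by $H=H_A$. This state is prepared, because $E=0$.

By Lemma 3, the solution stays prepared and in $\mathcal B(A)$ for the time $1/\omega$, and $H$ increases by at least $c\kappa_1Z^2$. Redefine $A$ by $H=H_A$ at the final state. The new $A$ is larger, and $A\omega$ increases with $A$, so the state is still prepared. The step can therefore be repeated indefinitely. The lower bound $c\kappa_1Z^2$ is positive and continuous in $A$, so $H$ is unbounded.

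In the two remaining cases, $3\alpha_2\le2+\alpha_4$. Lemma 2 then applies with
$$d=\min\{(1-\alpha_3)/2,\ (1-\alpha_4)/3\}>0 .$$
Choose $s_0>0$ so that every solution of (7) has $\rho(\xi)\ge\frac12$ on $[0,s_0]$.

*Case 4: $3\alpha_2<2+\alpha_4$.* Put $q=z_3-v$ and $R=\frac12z_3^2-yz_4+\int_0^yg_3$. Then
$$\dot R=yg_4(y)+q\,(z_4-g_3(y)),\qquad \dot q=-q+g_2(y)+z_4-g_3(y).$$
Let $l_0=\max(\alpha_2,1-2d)$. We claim that $l_0+1-2d<1+\alpha_4$. If $1-2d=\alpha_3$, this is the failure of (12). If $1-3d=\alpha_4$, it follows from $l_0<1-d$. Choose $l>l_0$ with $l+1-2d<1+\alpha_4$.

Let $\Omega$ be the set of regular states with $|q|<\rho^l$ and $R>R_0$. It contains $(0,m,m,0)$ for large $m$, and a large $R_0$ forces $A=\rho$ to be large. For a solution from $\Omega$, Lemma 2 gives the following on $[0,s_0A^d]$:
$$|z_4-g_3|\le CA^{1-2d},\qquad |q(t)|\le A^le^{-t}+CA^{l_0},\qquad\int yg_4\,dt\ge cA^{1+\alpha_4+d}.$$
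The last bound uses the fact that $\xi_2\equiv0$ would force $\xi\equiv0$. So $R$ increases by at least $1$, and the final state is again in $\Omega$. Hence the solution is unbounded.

*Case 5: $3\alpha_2=2+\alpha_4$.* Now $\alpha_2=1-d$, $\alpha_3<1-2d$ and $\alpha_4=1-3d$, so $G_3=0$. The function
$$R(\xi)=\tfrac12\xi_4^2+G_4(\xi_2)\big(\xi_3-G_2(\xi_2)\big)+\int_0^{\xi_2}G_4G_2'$$
is continuous and homogeneous of degree $2-4d>0$ for the weights $r_i$. Along (7), $R'=G_4'(\xi_2)(\xi_2')^2$ wherever $\xi_2\ne0$.

The zeros of $\xi_2$ in $[0,s_0]$ are isolated. Indeed, $\xi_2'=\xi_3$ at a zero. If $\xi_3$ also vanishes there, then $\xi_3'=\xi_4\ne0$. On either side, all nearby zeros are then crossed in the same direction, so there is at most one. Also, $\xi_2$ cannot be constant unless $\xi=0$. Hence $R(\xi(s_0))>R(\xi(0))$.

By Lemma 2, a solution from a regular state with large $R(z_2,z_3,z_4)$ reaches a regular state at which $R$ is larger by at least $1$. Iteration gives an unbounded solution. ■

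## 4. Controller design

We use the sliding mode controller of [4], with the injections of (1) in place of the linear ones. Let $n\ge2$ and $a_n=1$, and let $\sum_{i=1}^na_is^{i-1}$ be Hurwitz. With $U_0>0$, put
$$\sigma=\sum_{i=1}^na_i\hat e_i,\qquad u=-b^{-1}\Big(U_0\operatorname{sign}\sigma+\sum_{i=1}^na_i\big[\hat e_{i+1}-\beta_i\,\mathrm{fal}(\delta_1,\alpha_i,\theta)\big]\Big).\tag{13}$$
Solutions are understood in Filippov's sense.

**Theorem 5:** Assume $|\dot e_{n+1}|\le M$ along the closed-loop trajectory. Fix $\theta$ and the $h_i$, with $h_1=1$, and use the high gains $\beta_i=h_i\theta^{1-\alpha_i}/\varepsilon^i$.

1) If the observer is globally convergent, then for each bounded set of initial estimation errors there is $\varepsilon_0>0$ such that
$$\limsup_{t\to\infty}\|(e_1,\dots,e_n)\|\le CM\varepsilon^2\qquad\text{for }\varepsilon<\varepsilon_0 .$$
Under the hypotheses of Theorem 2 with $\nu>0$, one $\varepsilon_0$ serves for all initial errors.

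2) Let $n\ge3$, let (8) hold, and fix $\delta(0)$ with $|\delta_1(0)|>\theta y_*$. Then $(e_1,\dots,e_n)$ is unbounded for all sufficiently small $\varepsilon$.

*Proof:* By (13), $\dot\sigma=-U_0\operatorname{sign}\sigma$. After a finite time $\sigma=0$, that is,
$$\sum_{i=1}^na_ie_1^{(i-1)}=-\sum_{i=1}^na_i\delta_i.\tag{14}$$

1) By (F2), $\limsup|\delta_i|\le CM\varepsilon^{n+2-i}$. The Hurwitz equation (14) gives the bound. In the setting of Theorem 2, all solutions of (2) with $\bar w\le1$ enter one compact set, so $\varepsilon_0$ is independent of the initial error.

2) As $\varepsilon\to0$, we have $z(0)\to(\delta_1(0)/\theta,0,\dots,0)$ and $\bar w\to0$. Fix a small $\varepsilon$. By the proof of Theorem 3, the solution passes through regular states with $A=\rho\to\infty$. Apply Lemma 2 to these states, and choose $s>0$ with $\xi_2(s)\ne0$. At the corresponding times, $z_1/A$ and $z_2/A$ tend to $\xi_2(s)$, while $z_i/A\to0$ for $i\ge3$. Since $a_1,a_2>0$, the right side of (14) is unbounded. ■

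## 5. Example

The second-order example in [4] uses the linear gains $60$, $1100$ and $6000$. Han's observer with exponents $(1,\frac12,\frac14)$ and the same slopes at the origin has $h_2=\frac{11}{36}$ and $h_3=\frac1{36}$. By Theorem 1, it is globally convergent for every $\theta>0$. Here $\nu=\frac18$, so Theorem 2 gives $\mathcal E(\bar w)\asymp\bar w+\bar w^8$. A large constant input produces an equilibrium error of order only $\bar w^4$.

For a third-order system, Theorem 4 gives the following.

| Exponents | $\alpha_2+\alpha_3-1-\alpha_4$ | Globally convergent gains |
|---|---|---|
| $(1,\ 0.5,\ 0.25,\ 0.125)$ | $-0.375$ | none |
| $(1,\ 0.75,\ 0.5,\ 0.25)$ | $0$ | exist |
| $(1,\ 0.75,\ 0.5,\ 0.26)$ | $-0.01$ | none |
| $(1,\ 0.8,\ 0.8,\ 0.5)$ | $0.1$ | exist |
| $(1,\ 0.9,\ 0.4,\ 0.2)$ | $0.1$ | exist |

Arithmetic progressions lie on the boundary of the region (12). With the exponents of the first row, Theorem 5 shows that small $\varepsilon$ and a large initial output estimation error make the tracking error diverge, even when $f=0$ and $x_d=0$.

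## 6. Conclusion

With the customary exponents, Han's observer is globally convergent for first-order systems, and for second-order systems exactly under the Routh–Hurwitz inequality. For systems of any higher order, no positive gains make it globally convergent. Among nonincreasing positive exponents with $\alpha_1=1$, inequality (12) identifies those that admit globally convergent gains for third-order systems. The exact gain region for $n=3$, the full exponent region for $n\ge4$ and the effect of measurement noise are not determined here.
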